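# The minimax price of a common transport subspace in Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants, how much robust value an $m$-dimensional transport subspace must lose when it serves all $L$-Lipschitz losses. Consider finitely supported nominal laws in a ball of radius $R$ in $\mathbb R^d$, with $2\le d\le m$ and Wasserstein radius $\varepsilon\le R$. The minimax lost value has order $L\min\{\varepsilon,R^2m^{-2/d}/\varepsilon\}$, apart from a term that vanishes with the largest nominal weight. For convex losses, the upper bound improves to order $LRm^{-2/d}$. The construction rests on a partition theorem: every such law has a partition into at most $r$ cells whose Jensen gap is $O(Rr^{-2/d})$ for all convex 1-Lipschitz functions simultaneously. Among laws on the supporting ball, this partition also gives inner and outer Wasserstein balls with a common $r$-point center. Optimal $r$-means clustering can miss the partition rate when $d\ge3$.

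*Keywords:* Distributionally robust optimization, Wasserstein distance, subspace approximation, scenario reduction, Jensen gap, minimax rate

## 1. Introduction

Let $Q_0=\sum_{j=1}^kq_j\delta_{z_j}$ be a nominal law on $\mathbb R^d$. Displacement fields $v=(v_j)_j$ form the space $L^2(Q_0)$ with $\|v\|^2=\sum_jq_j|v_j|^2$, where $|\cdot|$ is the Euclidean norm. For a loss $\ell$ and a linear space $V\subseteq L^2(Q_0)$, consider

$$
\Phi_\varepsilon=\sup_{W_2(Q,Q_0)\le\varepsilon}\mathbb E_Q\ell,\qquad
\Phi^V_\varepsilon=\sup_{v\in V,\ \|v\|\le\varepsilon}\sum_jq_j\ell(z_j+v_j).\tag{1}
$$

The difference $\Delta_\varepsilon(V)=\Phi_\varepsilon-\Phi_\varepsilon^V\ge0$ is the robust value lost by the restriction. Betz, Daßer and Roesel [1] choose one space for a finite list of decisions with smooth losses. To first order in $\varepsilon$, their space is within a factor two of the best space with the same base and budget. This relative guarantee does not say how many directions make the lost value small. It also gives no bound in advance for decisions outside the list.

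This letter answers both questions when the losses are known only to be $L$-Lipschitz. Suppose that the atoms lie in a ball of radius $R$, that $2\le d\le m$, and that $\varepsilon\le R$. We construct a space of dimension at most $m$ from $Q_0$ alone such that every such loss satisfies

$$
\Delta_\varepsilon(V)\le CL\min\Big\{\varepsilon,\ \frac{R^2m^{-2/d}}{\varepsilon}\Big\}+L\varepsilon\sqrt{2\max_jq_j}.
$$

The constant is universal. In the worst case over nominal laws, no space of dimension $m$ improves the first term by more than a universal factor. The second term arises because fields cannot split atoms. One space serves all decisions and all radii up to $R$, with no curvature assumption.

The exponent is $2/d$, whereas moving each atom to a nearby cluster center gives $1/d$. The obstacle is that a nominal law can put all of its mass next to the kinks of a loss. We overcome it with a partition on which the Jensen gap of every convex Lipschitz function is of second order. The same partition gives a reduced scenario set with computable two-sided bounds.

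Transport restrictions are studied locally in [2], and low-rank restrictions for a fixed loss in [3]. Scenario reduction in a Wasserstein distance [4, 5] has worst-case error of order $r^{-1/d}$ with $r$ scenarios. Clustering has second-order error when the gradient is Lipschitz [6, 7], and adaptive partitions can be fitted to a given recourse function [8]. For nonsmooth convex functions, the rate $r^{-2/d}$ is known for one function at a time [9] and for integration against Lebesgue measure on a cube [10]. For $d\ge5$, random subsampling attains it in expectation for $W_2^2$ [11], but supplies neither a transport restriction nor a one-sided bound. To our knowledge, the partition theorem for arbitrary finite laws and the minimax rate for transport spaces are new. Our proof combines ideas from convex approximation [9, 12] with the strategy behind partitions of low crossing number [13, 14], particularly the use of duality, sampling and recursion in [15].

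## 2. From Jensen gaps to robust values

This section reduces the approximation of robust values to one number attached to a partition. Throughout, the atoms lie in the ball $B_R$ of radius $R$ about the origin, and $\bar q=\max_jq_j$. The letters $C$ and $c$ denote positive universal constants that may change between statements. Let $\mathcal C$ be the set of convex 1-Lipschitz functions $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)=0$.

**Definition 1** (Defect, reduced law and cell fields). For a nonempty set $A$ of atoms with mass $q_A$ and mean $\mu_A$, put

$$J_A(\phi)=\sum_{j\in A}q_j\big(\phi(z_j)-\phi(\mu_A)\big),$$

and put $J_\emptyset=0$. A partition $\mathcal A$ of the atoms has *defect*, *reduced law* and *within-cell variance*

$$
J(\mathcal A)=\sup_{\phi\in\mathcal C}\sum_{A\in\mathcal A}J_A(\phi),\qquad
\widehat Q=\sum_{A\in\mathcal A}q_A\delta_{\mu_A},\qquad
s^2=\sum_{A\in\mathcal A}\sum_{j\in A}q_j|z_j-\mu_A|^2.
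$$

Write $\widehat\Phi_\varepsilon$ for the robust value with center $\widehat Q$. The space $V_{\mathcal A}$ consists of the fields $v_j=a_A+\beta_A(z_j-\mu_A)$, $j\in A$, with $a_A\in\mathbb R^d$ and $\beta_A\in\mathbb R$.

The space $V_{\mathcal A}$ contains the translations and has dimension at most $(d+1)|\mathcal A|$. For $\phi\in\mathcal C$ and disjoint $A,A'$, the Lipschitz bound and Jensen's inequality give

$$
0\le J_A(\phi)\le Rq_A,\qquad J_A(\phi)+J_{A'}(\phi)\le J_{A\cup A'}(\phi).\tag{2}
$$

Thus shrinking or subdividing cells never increases the total Jensen gap.

The defect is computable. Introduce a value $f_y$ and a slope $g_y$ at each atom and cell mean $y$, and impose $f_{y'}\ge f_y+g_y^\top(y'-y)$ and $|g_y|\le1$. These constraints describe exactly the values of convex 1-Lipschitz functions, so $J(\mathcal A)$ is the value of a second-order cone program.

**Proposition 2** (Bounds from a partition). *Let $J=J(\mathcal A)$. Then $s^2\le2RJ$, and the following hold.*

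*(a) If $\ell$ is convex and $L$-Lipschitz and $\varepsilon\ge0$, then $\widehat\Phi_\varepsilon\le\Phi_\varepsilon\le\widehat\Phi_\varepsilon+LJ$.*

*(b) If $\ell$ is $L$-Lipschitz, $\varepsilon>0$ and $\varepsilon\ge s$, then with $\varepsilon_-=\sqrt{\varepsilon^2-s^2}$,*

$$\widehat\Phi_{\varepsilon_-}\le\Phi_\varepsilon\le\widehat\Phi_{\varepsilon_-}+LJ(1+2R/\varepsilon).$$

*(c) Every law $Q$ supported in $B_R$ satisfies*

$$W_2^2(Q,Q_0)\le W_2^2(Q,\widehat Q)+s^2\le W_2^2(Q,Q_0)+2RJ.$$

*Proof.* A convex function $\phi$ that is $K$-Lipschitz on $B_R$ agrees there with the convex $K$-Lipschitz function $z\mapsto\inf_{y\in B_R}\{\phi(y)+K|z-y|\}$. Its total Jensen gap is therefore at most $KJ$. Taking $\phi(z)=|z|^2$ gives $s^2\le2RJ$.

For a Lipschitz loss, strong duality [16] states that

$$
\Phi_\varepsilon=\inf_{t>0}\Big\{\frac{\varepsilon^2}{2t}+\mathbb E_{Q_0}u_t\Big\},\qquad
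u_t(z)=\sup_a\Big\{\ell(z+a)-\frac{|a|^2}{2t}\Big\},\tag{3}
$$

and likewise for $\widehat Q$. The function $u_t$ is $L$-Lipschitz, and it is convex when $\ell$ is convex. This proves (a).

For (b), take a coupling of $\widehat Q$ and $Q$. Given the cell, draw the nominal atom independently of the target point. This shows that $W_2^2(Q,Q_0)\le W_2^2(Q,\widehat Q)+s^2$, which gives the lower bound.

The function $u_t+|z|^2/(2t)$ is a supremum of affine functions and is $(L+R/t)$-Lipschitz on $B_R$. Hence

$$\mathbb E_{Q_0}u_t\le\mathbb E_{\widehat Q}u_t+LJ+\frac{2RJ-s^2}{2t}.$$

By (3), $\Phi_\varepsilon\le\widehat\Phi_{\varepsilon_+}+LJ$, where $\varepsilon_+^2=\varepsilon_-^2+2RJ\ge\varepsilon^2$. Scaling displacements shows that $\widehat\Phi$ is $L$-Lipschitz in the radius. Since $\varepsilon_+-\varepsilon_-\le2RJ/\varepsilon$, the upper bound follows.

For (c), let $M(P)$ be the maximum of $\mathbb E\,z^\top y$ over couplings of $P$ and $Q$. Kantorovich duality gives

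$$M(P)=\inf_\psi\{\mathbb E_P\psi^*+\mathbb E_Q\psi\},\qquad \psi^*(z)=\max_{y\in B_R}\{z^\top y-\psi(y)\},$$

with $\psi$ continuous on $B_R$. Each $\psi^*$ is convex and $R$-Lipschitz, so $0\le M(Q_0)-M(\widehat Q)\le RJ$. Expanding the squares gives

$$W_2^2(Q,\widehat Q)+s^2-W_2^2(Q,Q_0)=2\big(M(Q_0)-M(\widehat Q)\big).\qquad\square$$

Part (c) involves no loss. Among laws on $B_R$ and for $\varepsilon\ge s$, the ball of radius $\varepsilon$ about $Q_0$ lies between the balls about $\widehat Q$ with squared radii $\varepsilon^2-s^2$ and $\varepsilon^2-s^2+2RJ$. These inclusions apply to any risk functional.

## 3. One partition for all convex functions

We now construct a partition with small defect. We first find a list of partitions that is good on average for every convex function. We then sample cells from this list and discard a few of them. The remaining cells cover half of the mass, and we repeat the construction on the rest.

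In the three lemmas, $R=1$ and the atoms need not be distinct. We use the volume bound that an $h$-separated subset of a ball of radius $\rho$ has at most $(1+2\rho/h)^d$ points.

**Lemma 3** (Good partitions on average). *For $0<h\le1$ and $T=\lceil1296k/h^4\rceil$, there are partitions $\mathcal A_1,\dots,\mathcal A_T$, each with at most $(5/h)^d$ cells, such that*

$$\frac1T\sum_{\tau=1}^T\sum_{A\in\mathcal A_\tau}J_A(\phi)\le\frac{h^2}2\qquad\text{for all }\phi\in\mathcal C.$$

*Proof.* Let $\mathcal K$ be the compact convex set of $\xi=(f_j,g_j)_{j\le k}$ with $|f_j|\le1$, $|g_j|\le1$ and

$$D_{ij}(\xi)=f_j-f_i-g_i^\top(z_j-z_i)\ge0\qquad\text{for all }i,j.$$

For a map $\pi$ from atoms to atoms, define the linear function $F_\pi(\xi)=\sum_jq_jD_{\pi(j)j}(\xi)$.

Fix $\xi\in\mathcal K$ and put $\zeta_j=z_j+g_j\in B_2$. Then

$$D_{ij}\le D_{ij}+D_{ji}=(g_j-g_i)^\top(z_j-z_i)\le\tfrac14|\zeta_j-\zeta_i|^2.$$

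Choose a maximal $h$-separated subset of the $\zeta_j$, and let $\pi$ assign each index to a nearest chosen one. This map has at most $(5/h)^d$ values and satisfies $F_\pi(\xi)\le h^2/4$.

Run projected online gradient ascent on $\mathcal K$, answering each iterate $\xi_\tau$ with such a map $\pi_\tau$. For linear payoffs of norm at most $G$ on a convex set of diameter at most $D$, the average regret after $T$ steps is at most $DG/\sqrt T$ [17]. Here $D=3\sqrt k$ and $G=3$ are valid. Therefore

$$\frac1T\sum_\tau F_{\pi_\tau}(\xi)\le\frac{h^2}4+9\sqrt{k/T}\le\frac{h^2}2\qquad\text{for all }\xi\in\mathcal K.$$

Let $\mathcal A_\tau$ consist of the fibers of $\pi_\tau$. The values and subgradients of any $\phi\in\mathcal C$ define a point $\xi\in\mathcal K$. On the fiber $A$ over $i$, we have $\phi(\mu_A)\ge f_i+g_i^\top(\mu_A-z_i)$. Hence $\sum_{A\in\mathcal A_\tau}J_A(\phi)\le F_{\pi_\tau}(\xi)$. $\square$

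The argument for a fixed $\xi$ is a functional form of Dudley's polytope approximation [9]. The next lemma is Bronshtein's entropy bound [12]. We include a proof because we need its dependence on $d$.

**Lemma 4** (A net of convex functions). *For $0<h\le1$, there is a set $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le(360/h)^d$ such that every $\phi\in\mathcal C$ is within $h^2$ of a member of $\mathcal N$, uniformly on $B_1$.*

*Proof.* The Moreau envelope $f(\zeta)=\min_z\{\phi(z)+|z-\zeta|^2/2\}$ has a 1-Lipschitz gradient, with $|\nabla f|\le1$ and $|f(0)|\le1/2$. For $z\in B_1$,

$$\phi(z)=\max_{\zeta\in B_2}\{f(\zeta)-|z-\zeta|^2/2\},$$

and the maximum is attained on $z+\partial\phi(z)$. It thus suffices to approximate the envelopes on $B_2$.

For $l=0,\dots,\Lambda$, fix maximal $2^{-l}$-separated sets $N_l\subset B_2$ and $G_l\subset\mathbb R^d$. At each point of $N_l$, record $f$ rounded to $4^{-l}\mathbb Z$ and $\nabla f$ rounded to $G_l$.

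For $l\ge1$, the record at a nearest point of $N_{l-1}$ determines the gradient within $4\cdot2^{-l}$. By Taylor's inequality, it determines the value within $10\cdot4^{-l}$. This leaves at most $23\cdot11^d$ possible records at each point, and the same count is valid for $l=0$. The logarithm of the number of complete records is at most

$$\sum_{l=0}^\Lambda(5\cdot2^l)^d\,6d\le(60\cdot2^\Lambda)^d.$$

Two envelopes with equal records differ by at most $5\cdot4^{-\Lambda}$ on $B_2$. Choose $\Lambda$ with $3/h\le2^\Lambda<6/h$, and keep one function for each record that occurs. $\square$

We need one elementary operation. To *cut* a cell at level $\theta$, make each atom of weight above $\theta$ a singleton. Then gather the other atoms greedily into groups of mass at most $2\theta$, all but one of which have mass at least $\theta$. Cutting $p$ cells of total mass $q$ produces at most $p+q/\theta$ pieces.

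**Lemma 5** (Covering half of the mass). *For every integer $n\ge1$, there are at most $5n$ disjoint cells of total mass at least $1/2$ whose Jensen gaps sum to at most $Cn^{-2/d}$ for every $\phi\in\mathcal C$.*

*Proof.* Put $h=11520\,n^{-1/d}$. If $h\ge1$, a single cell suffices by (2). Otherwise $n>11520$, the partitions of Lemma 3 have at most $n$ cells, and the net of Lemma 4 has $\log|\mathcal N|\le n/32$.

*Sampling.* Cut all partitions of Lemma 3 at level $1/n$. Set aside the fewer than $n$ singletons of weight above $1/n$, which have zero Jensen gap. Each partition then has at most $2n$ groups, each of mass at most $2/n$. Add empty groups to make exactly $2n$.

Let $A$ be a uniformly random group of a uniformly random partition. Each remaining atom belongs to $A$ with probability $1/(2n)$, and $\mathbb EJ_A(\phi)\le h^2/(4n)$ for all $\phi\in\mathcal C$. Draw independent copies $A_1,\dots,A_{4n}$. The expected uncovered mass is at most $e^{-2}$, so it exceeds $1/4$ with probability at most $4e^{-2}<0.55$.

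Fix $\psi\in\mathcal N$. By Markov's inequality, $J_{A_i}(\psi)>128h^2/n$ has probability at most $1/512$. With $b=\lceil n/16\rceil$, the probability that this happens for at least $b$ indices is at most

$$\binom{4n}{b}512^{-b}\le(e/8)^b\le e^{-n/16}.$$

A union bound over $\mathcal N$ gives failure probability at most $e^{-n/32}$. Changing a function by at most $h^2$ on $B_1$ changes $J_{A_i}$ by at most $4h^2/n$. Consequently, with probability at least $1/3$, the uncovered mass is at most $1/4$ and

$$
\#\{i:J_{A_i}(\phi)>132h^2/n\}\le n/16\qquad\text{for every }\phi\in\mathcal C.\tag{4}
$$

Fix such a sample.

*Removing exceptional cells.* The exceptional indices in (4) depend on $\phi$. We use convexity of $\mathcal C$ to replace them by one fixed set. Let

$$\Omega=\Big\{w\in[0,1]^{4n}:\sum_i(1-w_i)\le n/16\Big\}.$$

The vectors $(J_{A_i}(\phi))_i$, $\phi\in\mathcal C$, form a bounded convex set. The minimax theorem and (4) give

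$$
\min_{w\in\Omega}\sup_{\phi\in\mathcal C}\sum_iw_iJ_{A_i}(\phi)
=\sup_{\phi\in\mathcal C}\min_{w\in\Omega}\sum_iw_iJ_{A_i}(\phi)\le528h^2.\tag{5}
$$

Take a minimizer $w$ and keep the cells with $w_i\ge1/2$. At most $n/8$ cells are discarded, and their total mass is at most $1/4$. All Jensen gaps are nonnegative, so those of the kept cells sum to at most $1056h^2$ for every $\phi\in\mathcal C$. Remove overlaps using (2), and add the singletons that were set aside. $\square$

**Theorem 6** (Simultaneous Jensen partition). *For all integers $d,r\ge1$, every finitely supported law in $B_R\subset\mathbb R^d$ has a partition into at most $r$ cells with*

$$J(\mathcal A)\le CR\,r^{-2/d}.\tag{6}$$

*A randomized algorithm finds it using an expected number of arithmetic operations and second-order cone programs polynomial in $k$ and $d$, each program having polynomial size. For every $d$ and $r$, there is a law for which every partition into at most $r$ cells has $J(\mathcal A)\ge cRr^{-2/d}$.*

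*Proof.* Scale to $R=1$. If $r<50$, use one cell. If $r\ge k$, use singletons. Otherwise put $n=\lfloor r/50\rfloor$.

In round $l=0,1,\dots$, apply Lemma 5 with parameter $\lceil n2^{-l/3}\rceil$ to the conditional law of the atoms not yet covered. Their mass is at most $2^{-l}$, so the round contributes at most

$$C\,2^{-l}(n2^{-l/3})^{-2/d}\le C\,2^{-l/3}n^{-2/d}$$

to the defect. Stop when no atoms remain or $n2^{-l/3}<1$. The remaining mass is then below $n^{-3}$, and we put it into one cell. The number of cells is at most $1+10n\sum_l2^{-l/3}\le50n$. Summing the contributions proves (6).

The projections in Lemma 3 are second-order cone programs, and $h\ge1/k$ in every round. By conic duality, (5) is also such a program. The uncovered mass and the value in (5) can be checked, so a failed sample is redrawn. The net is used only in the analysis.

For sharpness, put $h=(2r)^{-1/d}$. A maximal $h$-separated subset of $B_1$ has at least $2r$ points, and we take the uniform law on $2r$ of them. A cell with $p$ points satisfies

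$$
\sum_{j\in A}|z_j-\mu_A|^2=\frac1p\sum_{i<j,\ i,j\in A}|z_i-z_j|^2\ge\frac{p-1}2h^2.\tag{7}
$$

Hence $2J(\mathcal A)\ge s^2\ge h^2/4$ by Proposition 2. $\square$

If the atoms have mean distance $\tau$ from a $p$-dimensional affine subspace, we may partition their projections instead. This gives $J(\mathcal A)\le CRr^{-2/p}+2\tau$.

## 4. A sharp bound on the price of a common space

Proposition 2 allows the atoms of $\widehat Q$ to split, whereas a field moves each atom to one place. We first remove this difference by reserving a few small cells. We then state the upper bound and show that it cannot be improved by any choice of space.

Let $\widehat\Phi^{\rm det}_\varepsilon$ be the supremum of $\sum_Aq_A\ell(\mu_A+a_A)$ subject to $\sum_Aq_A|a_A|^2\le\varepsilon^2$.

**Lemma 7** (Deterministic moves). *Every partition with at most $r$ cells has a refinement with at most $6r$ cells such that, for all $L$-Lipschitz losses and $\varepsilon\ge0$,*

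$$\widehat\Phi_\varepsilon-\widehat\Phi_\varepsilon^{\rm det}\le\kappa_\varepsilon:=\frac{10LR+2L\varepsilon}{r}+L\varepsilon\sqrt{2\bar q}.$$

*Proof.* Among the atoms of weight at most $1/r$, choose a reservoir $Z$ of mass between $2/r$ and $3/r$. If their total mass is below $2/r$, take all of them. For each original cell $A$, cut $A\setminus Z$ at level $1/r$ and cut $A\cap Z$ at level $r^{-2}$. This produces at most $2r+4r$ cells.

In the reduced law of this refinement, temporarily merge the reservoir cells into one atom at the origin. The robust value falls by at most $3LR/r$.

We may approximate the robust value arbitrarily well with finitely many displacements per atom. Indeed, replacing displacements by their conditional means on a fine finite partition does not increase the budget. Optimizing their probabilities is a linear program with one equation per atom and one budget inequality. At an optimal vertex, at most one atom is split, and it receives two displacements.

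We repeatedly use the following consequence of the Cauchy–Schwarz inequality. Setting the displacement to zero on mass $p$ loses at most $L\varepsilon\sqrt p$.

If the split atom is a singleton cell outside $Z$, set its displacement to zero. This loses at most $L\varepsilon\sqrt{\bar q}$, and no split remains.

If it is a group $A$ outside $Z$, then $q_A\le2/r\le q_Z$. Give $A$ the reservoir's displacement, and pass the two displacements of $A$ to mass $q_A$ of the reservoir. The budget is unchanged, and the value falls by at most $2LRq_A\le4LR/r$.

It remains to treat a reservoir that is split among at most three displacements. Arrange its cells consecutively along an interval of length $q_Z$, and arrange the displacements along the same interval. At most two cells meet more than one displacement. Set their displacements to zero. Each has mass at most $\max\{\bar q,2r^{-2}\}$, so the loss is at most $L\varepsilon(\sqrt{2\bar q}+2/r)$.

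In all cases, returning the reservoir cells to their own means costs at most another $3LR/r$. $\square$

**Theorem 8** (A common space for all losses). *Let $2\le d\le m$, and let $Q_0$ be finitely supported in $B_R$. There is a space $V$ with $\dim V\le m$ that contains the translations, depends only on $Q_0$ and $m$, and has the following property. For every $0<\varepsilon\le R$ and every $L$-Lipschitz loss,*

$$
\Delta_\varepsilon(V)\le CL\min\Big\{\varepsilon,\frac{R^2m^{-2/d}}\varepsilon\Big\}+L\varepsilon\sqrt{2\bar q}.\tag{8}
$$

*If the loss is also convex, then*

$$
\Delta_\varepsilon(V)\le CL\min\{\varepsilon,Rm^{-2/d}\}+L\varepsilon\sqrt{2\bar q}.\tag{9}
$$

*Proof.* The zero field gives $\Delta_\varepsilon(V)\le L\varepsilon$ for every $V$. If $m<6(d+1)$, then $m^{-2/d}\ge1/18$, and the translations suffice.

Otherwise put $r=\lfloor m/(6(d+1))\rfloor$. Since $d\ge2$,

$$r^{-1}\le r^{-2/d}\le36\,m^{-2/d}.$$

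Refine the partition of Theorem 6 by Lemma 7, call the result $\mathcal A$, and take $V=V_{\mathcal A}$. By (2), its defect $J$ still satisfies (6).

For a convex loss, use the fields $v_j=a_A$. Jensen's inequality gives $\Phi^V_\varepsilon\ge\widehat\Phi^{\rm det}_\varepsilon$. Proposition 2(a) and Lemma 7 yield $\Delta_\varepsilon(V)\le LJ+\kappa_\varepsilon$, which proves (9).

For a general loss and $\varepsilon\ge s$, use $v_j=a_A+\mu_A-z_j$. This field sends all of $A$ to $\mu_A+a_A$ and has squared norm $s^2+\sum_Aq_A|a_A|^2$. Hence $\Phi^V_\varepsilon\ge\widehat\Phi^{\rm det}_{\varepsilon_-}$, and Proposition 2(b) gives

$$\Delta_\varepsilon(V)\le LJ(1+2R/\varepsilon)+\kappa_\varepsilon.$$

If $\varepsilon<s$, the same bound follows from $L\varepsilon\le Ls^2/\varepsilon\le2LRJ/\varepsilon$. This proves (8). $\square$

The term in $\bar q$ can be necessary even for $V=L^2(Q_0)$. Take equal weights with $k\ge R^2/\varepsilon^2$, and put $T=R+\varepsilon\sqrt k$ and $\ell(z)=(e_1^\top z-T)_+$. Every feasible field has value zero. Moving mass $\varepsilon^2/(16T^2)$ by $4Te_1$ gives value at least $\varepsilon/(16\sqrt k)$.

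The next lower bounds have a different cause. They hold for arbitrarily small weights and compare $V$ with the full field space.

**Theorem 9** (Lower bounds for arbitrary spaces). *Let $d\ge2$, $m\ge1$, $0<\varepsilon\le R$ and $q>0$.*

*(a) There is a finitely supported law in $B_R$ with $\bar q\le q$ such that, for every $V$ with $\dim V\le m$, some $L$-Lipschitz loss satisfies*

$$\Phi^{L^2(Q_0)}_\varepsilon-\Phi^V_\varepsilon\ge cL\min\Big\{\varepsilon,\frac{R^2m^{-2/d}}{\varepsilon}\Big\}.$$

*(b) There is such a law for which, for every such $V$, some convex piecewise affine $L$-Lipschitz loss satisfies*

$$\Phi^{L^2(Q_0)}_\varepsilon-\Phi^V_\varepsilon\ge cL\min\big\{\varepsilon,(\varepsilon/R)^{1/d}Rm^{-2/d}\big\}.$$

*Proof.* Scale to $R=1$. The Lipschitz constants below are at most two, and we rescale the loss at the end. Put $n=10(m+1)$, so that $n^{-2/d}\ge m^{-2/d}/20$.

Both laws have $n$ locations $z_i$, each carrying $p$ equally weighted atoms, with $1/(np)\le q$. We compute as if the atoms at a location coincided. Moving them by at most $\rho$ makes them distinct and changes each value by at most $2\rho$, uniformly in $V$.

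*A sign vector.* Let $U\subseteq\mathbb R^{n\times p}$ be a subspace of dimension at most $m+1$. We claim that some $\sigma\in\{-1,1\}^n$ satisfies

$$
\#\{(i,l):\sigma_iw_{il}\le0\}\ge np/20\qquad\text{for every }w\in U.\tag{10}
$$

Fix $l$. The sets $\{i:w_{il}>0\}$, $w\in U$, have VC dimension at most $m+1=n/10$. By Sauer's lemma [18], their number is at most $\sum_{i\le n/10}\binom ni\le2^{0.47n}$. A Hamming ball of radius $n/10$ has at most the same number of points. A uniformly random $\sigma$ is therefore within distance $n/10$ of one of these patterns with probability at most $2^{-0.06n}<1/2$. Some $\sigma$ is farther from all patterns for at least half of the indices $l$, which proves (10).

*(a)* Choose $h$-separated locations in $B_1$ with $h=n^{-1/d}$. Let $U$ consist of the first coordinates of the fields in $V$, and take $\sigma$ from (10). Put

$$
\eta=\frac1{40}\min\{\varepsilon,h^2/\varepsilon\}\le\frac h{40},\qquad
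b_i=\sqrt{\varepsilon^2-\eta^2}\,e_2+\eta\sigma_ie_1,
$$

$$
\ell(y)=e_2^\top y+\chi(y),\qquad\chi(y)=\max_i\big(\eta-|y-z_i-b_i|\big)_+.
$$

The field $b$ has norm $\varepsilon$. Its value is at least $\mathbb E_{Q_0}e_2^\top z+\varepsilon+39\eta/40$.

For any displacement $v$ from $z_i$,

$$
\ell(z_i+v)-\frac{|v|^2}{2\varepsilon}=e_2^\top z_i+\frac\varepsilon2+\Big[\chi(z_i+v)-\frac{|v-\varepsilon e_2|^2}{2\varepsilon}\Big].
$$

The bracket is always at most $\eta$. We show that it is nonpositive when $\sigma_ie_1^\top v\le0$. In that case $|v-b_i|\ge\eta$, so the $i$th term of $\chi$ vanishes. If another term $i'$ is positive, then $|b_{i'}-\varepsilon e_2|\le\sqrt2\eta$ gives $|v-\varepsilon e_2|\ge h-3\eta\ge h/2$. The subtracted quantity is then at least $h^2/(8\varepsilon)\ge\eta$.

Averaging and using (10) gives $\Phi_\varepsilon^V\le\mathbb E_{Q_0}e_2^\top z+\varepsilon+19\eta/20$. The gap is at least $\eta/40$.

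*(b)* Put $D=\operatorname{diag}(\sqrt\varepsilon,1,\dots,1)$ and $h=\min\{\sqrt\varepsilon,(\sqrt\varepsilon/n)^{1/d}\}$. By volume, the ellipsoid $DB_1$ contains $n$ points $\zeta_i$ that are $h$-separated. Use the locations $z_i=D\zeta_i\in B_1$.

Let $U$ consist of the first coordinates of the fields in $V+\operatorname{span}\{(D^{-1}\zeta_i)_i\}$, and take $\sigma$ from (10). Define

$$
a_i=D^{-1}\Big(\frac{\zeta_i}2+\frac h8\sigma_ie_1\Big),\qquad t=\frac{\varepsilon}{\|a\|},
$$

$$
\ell(y)=\max_i\Big\{a_i^\top(y-z_i)+\frac{|\zeta_i|^2}4-\frac t2|a_i|^2\Big\}.
$$

The $a_i$ are distinct and have norm at most one, so $\varepsilon\le t<\infty$. Completing squares gives

$$
\ell(z_i+v)-\frac{|v|^2}{2t}=\frac{|\zeta_i|^2}4+\max_{i'}\Big\{-\frac{|\zeta_i-\zeta_{i'}|^2}4+\frac h8\sigma_{i'}e_1^\top(\zeta_i-\zeta_{i'})-\frac{|v-ta_{i'}|^2}{2t}\Big\}.
$$

Each term with $i'\ne i$ is at most $-h^2/8$. The maximum is therefore nonpositive, and it is zero at $v=ta_i$. Thus the field $ta$, which has norm $\varepsilon$, has value $\frac1{4n}\sum_i|\zeta_i|^2+\varepsilon^2/(2t)$.

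If $\sigma_ie_1^\top(v-tD^{-1}\zeta_i/2)\le0$, then $|v-ta_i|\ge th/(8\sqrt\varepsilon)$. Since $t\ge\varepsilon$, the maximum is then at most $-h^2/128$. By (10), every feasible field in $V$ falls short of the value of $ta$ by at least $h^2/2560$. Finally, $h^2=\min\{\varepsilon,\varepsilon^{1/d}n^{-2/d}\}$. $\square$

Theorems 8 and 9(a) determine the minimax lost value as the weights tend to zero, uniformly in $d$, $m$ and $\varepsilon$. For $\eta$ below a universal constant, the dimension needed to lose at most $\eta L\varepsilon$ lies between

$$\Big(\frac{cR}{\varepsilon\sqrt\eta}\Big)^d\qquad\text{and}\qquad\Big(\frac{CR}{\varepsilon\sqrt\eta}\Big)^d.$$

For convex losses, the upper and lower bounds agree up to a factor $C(R/\varepsilon)^{1/d}$. In particular, the exponent $2/d$ is optimal at every fixed radius.

## 5. Comparison with ordinary clustering

The usual reduced law comes from the partition that minimizes $s^2$. This criterion controls the Jensen gap of one quadratic function. It can miss the rate (6) for other convex functions, even when the clustering problem is solved exactly.

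**Proposition 10** (Separation from $r$-means). *For $d\ge3$ and $r\ge1$, there are a law in $B_1$ and a convex 1-Lipschitz loss for which the unique optimal $r$-means partition gives*

$$\Phi_\varepsilon-\widehat\Phi_\varepsilon=\tfrac18r^{-1/(d-1)}\qquad\text{for every }\varepsilon\ge0.$$

*The ratio of this error to $r^{-2/d}$ tends to infinity with $r$.*

*Proof.* Put $\delta=r^{-1/(d-1)}/8$. Choose $4\delta$-separated points $y_1,\dots,y_r$ in $B_{1/2}\cap e_d^\perp$, and take the uniform law on the points $y_i\pm\delta e_d$.

The minimum distance between atoms is $2\delta$, and it occurs only within these pairs. By (7), every partition into at most $r$ cells has $s^2\ge\delta^2$, with equality only for the partition into pairs.

For $\ell(z)=|e_d^\top z|$, we have $\Phi_\varepsilon=\delta+\varepsilon$ and $\widehat\Phi_\varepsilon=\varepsilon$. The last claim follows from $1/(d-1)<2/d$. $\square$

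## 6. Decision bounds without a candidate list

The constructions above do not use the loss. They therefore apply to all decisions at once. Let $\mathcal X$ be any decision set, let each $\ell_x$ be $L$-Lipschitz in $z$, and suppose that $v_\varepsilon=\inf_{x\in\mathcal X}\Phi_\varepsilon(x)$ is finite.

**Corollary 11** (Value and regret). *Under the assumptions of Theorem 8, let $\Gamma$ be the right side of (8), or of (9) if all losses are convex in $z$. If $\hat x$ minimizes $\Phi^V_\varepsilon$ over $\mathcal X$, then*

$$\Phi^V_\varepsilon(\hat x)\le v_\varepsilon\le\Phi_\varepsilon(\hat x)\le\Phi^V_\varepsilon(\hat x)+\Gamma.$$

*For losses convex in $z$, any $d\ge1$, any $\varepsilon\ge0$ and any partition $\mathcal A$, the same chain holds for a minimizer of $\widehat\Phi_\varepsilon$, with $\widehat\Phi_\varepsilon$ in place of $\Phi_\varepsilon^V$ and $\Gamma=LJ(\mathcal A)$.*

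*Proof.* By Theorem 8 or Proposition 2(a), the reduced objective lies between $\Phi_\varepsilon(x)-\Gamma$ and $\Phi_\varepsilon(x)$ for every $x$. Minimize over $x$. $\square$

For convex losses, regret at most $\eta$ is thus certified with $\lceil(CLR/\eta)^{d/2}\rceil$ scenarios, whatever the sample size. Each evaluation of the dual (3) needs that many inner maximizations instead of $k$. The bound from Wasserstein scenario reduction has exponent $d$ in place of $d/2$. At $\varepsilon=0$, the statement covers stochastic programs with convex Lipschitz recourse.

## 7. Conclusions

We determined the minimax price of serving all Lipschitz losses with one transport space, for boundedly supported finite laws with small weights, $2\le d\le m$ and $\varepsilon\le R$. Translations and dilations on the cells of a suitable partition attain this price up to a universal factor. The partition has a second-order Jensen gap for all convex Lipschitz functions and yields reduced laws with computable value and regret bounds. The lower bounds show that dimension exponential in $d$ is unavoidable for small relative error over these loss classes. Smaller spaces must use further information about the data or the losses, as in [1].

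Three limitations remain. The constant in Theorem 6 is very large and has not been optimized, so in applications the computed defect is the useful certificate. For convex losses, the factor $(R/\varepsilon)^{1/d}$ between the bounds is open. Finally, the reduction lowers the number of inner maximizations but does not make an individual one easier.

## References

[1] M. Betz, H. Daßer, F. Roesel, Price-aware transport subspaces for Wasserstein DRO, preprint.

[2] H. Namkoong, Local sensitivity under transport restrictions, preprint (2026). arXiv:2606.04276.

[3] L. Zhu, D. Wu, Y. Xie, Distributionally robust risk evaluation with low-rank perturbations, preprint (2026). arXiv:2611.17447.

[4] J. Dupačová, N. Gröwe-Kuska, W. Römisch, Scenario reduction in stochastic programming, Mathematical Programming 95 (2003) 493–511.

[5] N. Rujeerapaiboon, K. Schindler, D. Kuhn, W. Wiesemann, Scenario reduction revisited: fundamental limits and guarantees, Mathematical Programming 191 (2022) 207–242.

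[6] G. Pagès, J. Printems, Optimal quadratic quantization for numerics: the Gaussian case, Monte Carlo Methods and Applications 9 (2003) 135–165.

[7] I. Wang, C. Becker, B. Van Parys, B. Stellato, Mean robust optimization. arXiv:2207.10820.

[8] Y. Song, J. Luedtke, An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse, SIAM Journal on Optimization 25 (2015) 1344–1367.

[9] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory 10 (1974) 227–236.

[10] C. Katscher, E. Novak, K. Petras, Quadrature formulas for multivariate convex functions, Journal of Complexity 12 (1996) 5–16.

[11] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré, Faster Wasserstein distance estimation with the Sinkhorn divergence, in: Advances in Neural Information Processing Systems 33, 2020.

[12] E. M. Bronshtein, ε-entropy of convex sets and functions, Siberian Mathematical Journal 17 (1976) 393–398.

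[13] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, Discrete & Computational Geometry 4 (1989) 467–489.

[14] J. Matoušek, Efficient partition trees, Discrete & Computational Geometry 8 (1992) 315–334.

[15] S. Har-Peled, Approximating spanning trees with low crossing number, preprint (2009). arXiv:0907.1131.

[16] R. Gao, A. Kleywegt, Distributionally robust stochastic optimization with Wasserstein distance, Mathematics of Operations Research 48 (2023) 603–655.

[17] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in: Proceedings of the 20th International Conference on Machine Learning, 2003, pp. 928–936.

[18] N. Sauer, On the density of families of sets, Journal of Combinatorial Theory, Series A 13 (1972) 145–147.
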